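# The Memory Cost of Privately Answering Adaptive Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a differentially private mechanism has to remember about the queries it has answered. Over a universe of size $N$, a noisy histogram answers *obliviously chosen* counting queries with error $\tilde O(\sqrt N)$, and remembers nothing. Nikolov and Tang recently matched this error for *adaptively chosen* queries, with a mechanism that keeps a growing record of the interaction. We determine the trade-off between memory and error. Suppose that the mechanism has free read-only access to the dataset and to unlimited secret randomness, but carries only $s\le N$ bits from one query to the next. Then the optimal error for $m$ adaptive counting queries is
$$\frac1\varepsilon\min\left\{\sqrt m,\ \frac{N}{\sqrt s}\right\}$$
up to poly-logarithmic factors. Thus adaptive queries are polynomially harder than oblivious ones for every memory budget $N^{1-\Omega(1)}$.

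Our lower bound is a polynomial-time attack that steers a Gaussian random walk by the mechanism's errors. Our algorithm runs a chain of iterative database constructions inside adversarially robust sketches.

## 1 Introduction

Differential privacy limits what the output of a computation can reveal about any one record. We call two datasets neighboring if they differ by the addition or removal of one record.

**Definition 1.1 (Differential privacy [DMNS06]).** A randomized algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(X)\in E]\le e^\varepsilon\Pr[\mathcal M(X')\in E]+\delta$ for all neighboring $X,X'$ and all events $E$.

An analyst who explores a private dataset chooses each query after seeing the earlier answers. Nikolov and Tang [NT26] showed that, for linear queries on large datasets, this adaptivity costs only poly-logarithmic factors in error.

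Their mechanism does use another resource. Whenever the analyst finds a direction in which the current estimate is wrong, the mechanism repairs the estimate and stores the direction. A noisy table can be computed once and copied to many servers, whereas this record has to be kept up to date and consulted on every query. We study whether such a record is necessary, and how large it must be.

### Linear Queries

We identify a dataset over the universe $[N]$ with its histogram $h\in\mathbb Z_{\ge0}^N$. A *linear query* is a vector $q\in\mathbb R^N$, with answer $\langle h,q\rangle$. It is a *counting query* if $q\in\{0,1\}^N$.

In this discussion we suppress privacy parameters and logarithms. Two classical mechanisms answer $m$ counting queries without any memory.

- Adding independent noise to every answer gives error $\sqrt m$.
- Answering from one noisy histogram $h+Z$ gives error $\sqrt N$ on oblivious queries. An adaptive analyst can align a query with $Z$ and cause error $N$.

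The layered iterative database construction (IDC) of [NT26] has error $\sqrt N$ on adaptive queries. It stores a synthetic point and a sequence of subspaces, which can take on the order of $N^2$ real numbers.

### Mechanisms with Bounded Memory

We charge only for what the mechanism retains from the interaction.

**Definition 1.2 ($s$-bit mechanism).** An $s$-bit mechanism draws a random tape $r$ of unlimited length, and starts in the state $\mu_1=0^s$. On the $t$-th query it computes its answer and its next state as
$$(o_t,\mu_{t+1})=\mathcal M(h,r,t,\mu_t,q_t)\in\mathbb R\times\{0,1\}^s .$$

The dataset, any secret preprocessing of it, a clock, and all scratch space are free. The state need not be private.

### Our Results

Our first result is an algorithm for every memory budget.

**Theorem 1.3 (Main Upper Bound, Informal; full version in Section 5).** For every $1\le s\le N$, there is a differentially private $s$-bit mechanism that answers $m$ adaptive counting queries with error $\tilde O(\min\{\sqrt m,N/\sqrt s\}/\varepsilon)$.

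In particular, $N$ bits suffice to match the error of [NT26] on these queries up to logarithms. Our second result, which is the main one, shows that the whole trade-off is optimal.

**Theorem 1.4 (Main Lower Bound, Informal; full version in Section 4).** Every differentially private $s$-bit mechanism for $m$ adaptive counting queries has error
$$\Omega\left(\frac1\varepsilon\min\left\{\sqrt m,\ \frac N{\sqrt s\,\log^5N}\right\}\right).$$

So, with $s$ bits, independent noise is essentially optimal for the first $N^2/s$ queries. After that point, the error need only grow poly-logarithmically with $m$.

The theorem also bounds the memory of competitive mechanisms. The error guarantees of [NTU26, NT26] are stated in terms of the factorization norm $\gamma_2(Q)$ of the query matrix, which is at most $\sqrt N$ for counting queries. Hence a mechanism with error $R\cdot\gamma_2(Q)/\varepsilon$ on $N^2$ adaptive queries needs $\tilde\Omega(N/R^2)$ bits.

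The algorithm draws logarithmically many noisy copies of $h$, and runs one Euclidean IDC on each difference of consecutive copies. An encoding argument shows that the number of updates falls geometrically along this chain. No subspaces are needed, so each IDC can be stored in the robust sketch of [GLL+26].

The lower bound starts from the following observation. If the errors are uncorrelated with the fresh randomness in the queries, then correlating the answers with that randomness reveals $h$. A private mechanism must therefore keep a systematic linear component in its error. Our analyst moves its queries along this component until the mechanism has to give it up. There are two obstacles.

First, computing an error requires knowing $h$. Our analyst uses a guess for $h$, but only to put a slight bias on some coin flips. Its behavior hardly depends on its guess for any one cell, so recovering that cell still violates privacy.

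Second, the mechanism may change its behavior as the queries move. The analyst therefore keeps an entire Gaussian walk, queries near a random point of it, and revises the walk over $K$ rounds. In the analysis, we represent each round by one sampled memory state, at a total cost of about $Ks$ bits. We then read the execution in the order of the steps of the walk, instead of the order of time. In this order, those bits are essentially all that the mechanism knows about the future of the walk. Against error $\alpha$, about $K=\alpha^2/N$ rounds suffice, and the attack succeeds when $Ks\ll N$.

### Related Works

Dinur and Nissim [DN03] showed that error $\Omega(\sqrt N)$ is necessary for polynomially many counting queries, and error $\Omega(N)$ for exponentially many, whatever the memory.

The closest earlier work on state is by Dwork, Naor and Vadhan [DNV12]. They showed that, over a large universe, stateless mechanisms answer exponentially fewer queries than stateful ones. Cohen et al. [CDK+26] extended this line to mechanisms that must forget earlier queries. No lower bound with polynomially many oblivious queries can exceed $\tilde O(\sqrt N)$, because of the noisy histogram. Theorem 1.4 goes up to $\tilde\Omega(N)$ and applies to every memory size.

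Bun, Steinke and Ullman [BSU17] separated oblivious from adaptive analysts using non-linear queries. The space lower bounds of [DSWZ23, ELM26] concern algorithms that cannot store the data, which is free in our model.

Summing query noise with signs determined by the answers is a standard step in attacks on linear sketches; see [HW13, CS26] and the references there. In that setting the responder sees only a projection of each query, while ours sees all of it. Our attack also borrows three other ideas:

- sampling a gradient at a random point of a path, from non-convex optimization [CMO23];
- the noise structure of the binary tree mechanism [DNPR10, CSS11];
- Maurey's method of replacing an average by a sample.

The Euclidean IDC is due to Gupta, Roth and Ullman [GRU12]. Layers with geometrically decreasing numbers of updates appear in [NT26]. They also appear in the adaptive data analysis mechanism of Gribelyuk et al. [GLL+26], where each independent block of samples checks the previous one. Our chain is a Gaussian analogue of that hierarchy, analyzed by description length as in [DFH+15]. The sketch we use improves on that of [GLW+26].

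## 2 Preliminaries

### 2.1 Notational Conventions

- $\|\cdot\|$ is the Euclidean norm, also for arrays of vectors, and $\|\cdot\|_F$ is the Frobenius norm.
- $\log$ is the natural logarithm, and $\mathrm{KL}$ is relative entropy.
- $x\lesssim y$ means that $x\le Cy$ for an absolute constant $C$.
- For $u\in\mathbb R^N$, the vector $\mathbf 1[u>0]\in\{0,1\}^N$ indicates the positive coordinates of $u$.
- $\mathrm{clip}_A$ is the projection onto $[-A,A]$.

### 2.2 Basic Tools for Differential Privacy

We use two facts from [DR14], for $\varepsilon\le1$. Adding independent Gaussian noise of standard deviation $O(\sqrt{\log(2/\delta)}/\varepsilon)$ times the $\ell_2$-sensitivity is $(\varepsilon,\delta)$-differentially private. An $(\varepsilon,\delta)$-differentially private algorithm satisfies Definition 1.1 with parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$ on datasets that differ by $k$ records.

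### 2.3 Interactive Differential Privacy

An adaptive analyst chooses $q_t$ from its own coins and $o_1,\dots,o_{t-1}$. An interactive mechanism is $(\varepsilon,\delta)$-differentially private if, for every analyst, the transcript is. Since we can fix the analyst's coins, the same guarantee covers events that also depend on those coins.

The mechanism is *$(\alpha,\beta)$-accurate* if, for every $h$ and every adaptive analyst, $\max_t|o_t-\langle h,q_t\rangle|\le\alpha$ with probability at least $1-\beta$.

### 2.4 Gaussian Inequalities

We use the chain rule and convexity of $\mathrm{KL}$, Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and the following two results.

**Lemma 2.1 (Transportation inequality [Tal96]).** For every distribution $P$ on $\mathbb R^d$, there is a coupling of $X\sim P$ and $g\sim\mathcal N(0,I)$ with $\mathbb E\|X-g\|^2\le2\,\mathrm{KL}(P\,\|\,\mathcal N(0,I))$.

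Whenever we apply this lemma, we generate $g$ from $X$ using independent auxiliary randomness. This leaves the law of the underlying process unchanged.

**Lemma 2.2 (Poincaré inequality [BLM13]).** If $w\sim\mathcal N(0,\omega I)$ and $\psi$ is continuously differentiable, then $\mathrm{Var}\,\psi(w)\le\omega\,\mathbb E\|\nabla\psi(w)\|^2$.

## 3 Gaussian Smoothing of Error Functions

This section states two technical lemmas, which are proved in Appendix A. For $f:\{0,1\}^N\to[-A,A]$ and $v\ge1$, define
$$F^f_v(u)=\mathbb E_{g\sim\mathcal N(0,I)}\,f\big(\mathbf 1[u+\sqrt v\,g>0]\big).$$

The first lemma describes one step of a perturbed Gaussian walk. The perturbation may depend on the Gaussian part of the step.

**Lemma 3.1 (One step of the walk).** We have $\nabla F^f_v(u)=\mathbb E[f(\mathbf 1[u+\sqrt v g>0])\,g]/\sqrt v$ and $\|\nabla F_v^f(u)\|\le A$. Moreover, let $w\sim\mathcal N(0,\omega I)$, and let $p$ be any square-integrable random vector on the same probability space. Then
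$$\mathbb E\,F^f_v(u+w+p)-F^f_{v+\omega}(u)\ \ge\ \langle\nabla F^f_{v+\omega}(u),\mathbb Ep\rangle-A\omega-2A\,\mathbb E\|p\|^2 .$$

The second lemma says that a Gaussian vector with a slightly biased sign is close to an exact Gaussian, at a distance that does not grow with $N$. This is what makes our attack efficient in the number of queries.

**Lemma 3.2 (Biased signs).** Let $g\sim\mathcal N(0,I)$, and let $b\in\{\pm1\}$ satisfy $|\mathbb E[b\mid g]|\le\eta$. Then $bg$ can be coupled with $g^*\sim\mathcal N(0,I)$ so that $\mathbb E\|bg-g^*\|^2\le2\eta^2$.

## 4 Lower Bound on Error for Mechanisms with Bounded Memory

Throughout this section, $c>0$ is a sufficiently small absolute constant and $N$ is sufficiently large. Constants hidden by $\lesssim$ do not depend on $c$. We assume that $s\ge1$, and that $m\le N^2$ is a power of two. Set
$$A=c\min\left\{\sqrt m,\frac N{\sqrt s\log^5N}\right\},\qquad \Delta=\lfloor1/\varepsilon\rfloor .$$
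We will rule out error $A\Delta$ on histograms in $\{0,\Delta\}^N$.

### 4.1 The Analyst

The walk has $n=\lceil A\rceil$ *steps*. The interaction has $K=2^L$ *rounds* of $T=m/K$ queries each, where $L\ge0$ is the least integer with
$$K\ge\frac{A^2\log^4N}{cN}.\tag{1}$$
If $K\ge2$, then $K\le2A^2\log^4N/(cN)$. In that case $A\ge1$, $n\le 2A$, and
$$K\le\frac{2cN}{s\log^6N},\qquad Kn\log N\le4A^2\le4c^2m.\tag{2}$$
In particular, $T$ is an integer.

Consider the dyadic intervals of $[K]$. An interval $J$ has depth $j_J$ if $|J|=K2^{-j_J}$. The letter $I$ always denotes an interval that is a left child, and $I^+$ denotes its sibling. Let $\mathcal P(k)=\{I:k\in I^+\}$. These intervals have distinct depths and partition $[k-1]$. For each $k<K$, exactly one left child ends at $k$.

Set
$$B=400\sqrt m,\qquad\rho=\frac1{\sqrt{12m}},\qquad\sigma=\frac1{\sqrt{2Ln}},\qquad\kappa=\frac{\rho T}B=\frac1{400\sqrt{12}\,K}.$$
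When $K=1$ there are no left children, and $\sigma$ is not used. Each query $t$ receives a label $\tau_t\in[n]$. We write $\mathcal T_{I,\tau}$ for the set of queries with label $\tau$ in the rounds of $I$.

> **Algorithm 1: The analyst $\mathcal A_y$, with guess $y\in\{0,\Delta\}^N$**
>
> For $k=1,\dots,K$:
>
> 1. For $\tau\le n$, let $\omega_{k,\tau}=\sum_{I\in\mathcal P(k)}(\rho^2j_I^2|\mathcal T_{I,\tau}|+\sigma^2)$. For $\tau\le n+1$, let
> $$u_{k,\tau}=\sum_{\tau'<\tau}\ \sum_{I\in\mathcal P(k)}X^I_{\tau'},\qquad\lambda_{k,\tau}^2=2-\sum_{\tau'<\tau}\omega_{k,\tau'} .$$
> 2. For each of the $T$ times $t$ in round $k$:
>    - Draw $\tau_t$ uniformly from $[n]$, and draw $g_t\sim\mathcal N(0,I)$. Let $\lambda_t=\lambda_{k,\tau_t}$.
>    - Ask $q_t=\mathbf 1[u_{k,\tau_t}+\lambda_tg_t>0]$, and receive $o_t$.
>    - Draw $b_t\in\{\pm1\}$ with mean $\mathrm{clip}_A\big((o_t-\langle y,q_t\rangle)/\Delta\big)/(\lambda_tB)$.
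> 3. If $k<K$, let $I$ be the left child ending at $k$. For each $\tau\in[n]$, draw a standard Gaussian vector $W^I_\tau\in\mathbb R^N$ and set
> $$X^I_\tau=\rho j_I\sum_{t\in\mathcal T_{I,\tau}}b_tg_t+\sigma W^I_\tau .$$

Since $\sum_{j\ge1}j^22^{-j}=6$, we have
$$\sum_\tau\omega_{k,\tau}\le6\rho^2m+Ln\sigma^2\le1.\tag{3}$$
So $1\le\lambda_{k,\tau}^2\le2$, and the algorithm is well defined.

### 4.2 One Memory State per Round

Fix an $s$-bit mechanism, its tape $r$, and a histogram $h\in\{0,\Delta\}^N$. Run $\mathcal A_h$, the analyst whose guess is correct. Each pair $(t,\mu)\in[m]\times\{0,1\}^s$ defines an error function
$$f_{t,\mu}(q)=\mathrm{clip}_A\big((o-\langle h,q\rangle)/\Delta\big),$$
where $o$ is the answer to $q$ at time $t$ in state $\mu$. The function $f_t=f_{t,\mu_t}$ in use at time $t$ is determined before $\tau_t$ and $g_t$ are drawn.

For an error function $f$, let $G^f_k\in(\mathbb R^N)^n$ list its gradients along the walk of round $k$:
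$$G^f_{k,\tau}=\nabla F^f_{\lambda_{k,\tau}^2}(u_{k,\tau}).$$

We add two kinds of random variables to the execution, for the analysis only.

- **After query $t$ of round $k$,** apply Lemma 3.2 conditionally on the past and on $\tau_t$. This gives $b_tg_t=g_t^*+d_t$, where $g_t^*$ is conditionally standard Gaussian. Under the same conditioning, $\mathbb E\|d_t\|^2\le2A^2/B^2$, and Lemma 3.1 gives $\mathbb Ed_t=G^{f_t}_{k,\tau_t}/B$.
- **After the last query of round $k$,** and before line 3, draw a uniformly random time $t$ from that round. Set $a_k=(t,\mu_t)$ and $G_k=G_k^{f_{a_k}}$.

Write $G_J=\sum_{k\in J}G_k$, and define $\hat W^I_\tau$ by
$$X^I_\tau=\frac{\kappa j_I}nG_{I,\tau}+\rho j_I\sum_{t\in\mathcal T_{I,\tau}}g_t^*+\sigma\hat W^I_\tau.\tag{4}$$

**Lemma 4.1 (Information bound).** Suppose that $K\ge2$. Let $P$ be the joint law of all the variables $\tau_t$, $g_t^*$, $a_k$ and $\hat W^I_\tau$. Let $P_0$ be the law under which they are independent, with each $\tau_t$ uniform on $[n]$, each $a_k$ uniform on $[m]\times\{0,1\}^s$, and the rest standard Gaussian. Then $\mathrm{KL}(P\|P_0)\lesssim cN$.

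*Proof.* Let $\bar d_t\in(\mathbb R^N)^n$ contain $d_t$ in position $\tau_t$ and zeros elsewhere. Comparing (4) with line 3 gives $\hat W^I=W^I+(\rho j_I/\sigma)\sum_{k\in I}E_k$, where
$$E_k=\sum_{t\text{ in round }k}\Big(\bar d_t-\frac{G_k^{f_t}}{nB}\Big)+\frac1{nB}\Big(\sum_{t\text{ in round }k}G_k^{f_t}-TG_k\Big).$$
Taken in order of time, over all rounds, the terms in parentheses are martingale differences. Each of the first $T$ terms of $E_k$ has second moment at most $2A^2/B^2$. The last has second moment at most $T^2A^2/(nB^2)$, because $\|G_k\|^2\le nA^2$. Since $T\ge n$ by (2),
$$\mathbb E\Big\|\sum_{k\in I}E_k\Big\|^2\le\frac{3|I|T^2A^2}{nB^2}.$$

Now apply the chain rule in order of time. By convexity, each term can only increase if we condition on the entire past of the execution. Under this conditioning:

- $(\tau_t,g_t^*)$ has exactly its law under $P_0$, and contributes nothing;
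- $a_k$ contributes at most $\log(m2^s)$;
- $\hat W^I$ is a shifted standard Gaussian, and contributes half the squared norm of the shift.

Using $\sum_Ij_I^2|I|\le L^3K/2$, we obtain
$$\mathrm{KL}(P\|P_0)\le K(s+\log m)+3L\kappa^2A^2\sum_Ij_I^2|I|\ \lesssim\ Ks\log N+\frac{L^4A^2}K .$$
By (2), $L\lesssim\log N$ and the first term is $O(cN)$. By (1), so is the second. ∎

### 4.3 The Gradients Cancel

Let $\mathcal B$ be the event that $|\mathcal T_{I,\tau}|\le2|I|T/n$ for all $I$ and $\tau$. It depends only on the labels, and it always holds when $K=1$. Otherwise, a Chernoff bound and (2) show that it fails with probability at most $Kn\exp(-T/(3n))\le1/100$.

Write $\mathbb E'[Y]=\mathbb E[Y\mathbf 1_{\mathcal B}]$. Our potential is
$$\Phi=\frac1n\sum_{J\text{ dyadic}}\|G_J\|^2 .$$

**Lemma 4.2 (Potential bound).** We have
$$\mathbb E'\Phi\lesssim cK^2N\qquad\text{and}\qquad\frac1{Kn}\sum_{k\le K}\sum_{\tau\le n}\mathbb E'\|u_{k,\tau}\|^2\le3N .$$

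*Proof.* If $K=1$, then every $u_{1,\tau}$ is zero, and $\Phi\le A^2\le cN$ by (1). Assume that $K\ge2$.

*Changing the order.* Let $Z_\tau$ be the concatenation of the vectors $g_t^*$ with $\tau_t=\tau$ and the vectors $\hat W^I_\tau$ for all $I$. Let $\mathcal F_\tau$ be generated by all the labels, by $a_1,\dots,a_K$, and by $Z_1,\dots,Z_{\tau-1}$.

We claim that $u_{k,\tau}$ and $G_{k,\tau}$ are $\mathcal F_\tau$-measurable for *every* round $k$. This follows by induction on $\tau$, starting from $u_{k,1}=0$. Indeed, $G_{k,\tau}$ is a function of $a_k$, the labels, and $u_{k,\tau}$. By (4), these gradients and $Z_\tau$ determine every $X^I_\tau$, and hence every $u_{k,\tau+1}$.

Apply the chain rule to Lemma 4.1 in this new order. It shows that the conditional laws of $Z_\tau$ given $\mathcal F_\tau$ have total expected divergence $O(cN)$ from the standard Gaussian. By Lemma 2.1 we can write $Z_\tau=Z_\tau^*+\iota_\tau$, where $Z^*_\tau$ is standard Gaussian given $\mathcal F_\tau$, and where
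$$\Xi=\sum_\tau\|\iota_\tau\|^2\quad\text{satisfies}\quad\mathbb E\,\Xi\lesssim cN.\tag{5}$$
We add to $\mathcal F_\tau$ the independent auxiliary randomness used for the earlier couplings. This does not change the conditional law of $Z_\tau$.

Let $\iota(t)$ and $\iota(I,\tau)$ be the blocks of $\iota_\tau$ that correspond to $g_t^*$ and $\hat W^I_\tau$, and set
$$\Theta^I_\tau=\rho j_I\sum_{t\in\mathcal T_{I,\tau}}\iota(t)+\sigma\,\iota(I,\tau).$$
By (4), $u_{k,\tau+1}-u_{k,\tau}=w_{k,\tau}+p_{k,\tau}$, where
$$p_{k,\tau}=\sum_{I\in\mathcal P(k)}\Big(\frac{\kappa j_I}nG_{I,\tau}+\Theta^I_\tau\Big)$$
and $w_{k,\tau}$ is a linear combination of distinct blocks of $Z^*_\tau$. Given $\mathcal F_\tau$, the coordinates of $w_{k,\tau}$ are independent centered Gaussians of variance $\omega_{k,\tau}$.

On $\mathcal B$, each query $t$ satisfies $\sum_{I:\,t\in\mathcal T_{I,\tau_t}}j_I^2|\mathcal T_{I,\tau_t}|\le12m/n$. So Cauchy–Schwarz gives
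$$\sum_I\|\Theta^I\|^2\le\max\Big\{\frac{24\rho^2m}n,\ 2\sigma^2\Big\}\,\Xi=\frac{2\,\Xi}n.\tag{6}$$

*An upper bound from boundedness.* Apply Lemma 3.1 conditionally on $\mathcal F_\tau$, with $f=f_{a_k}$, $u=u_{k,\tau}$, $v=\lambda_{k,\tau+1}^2$ and $\omega=\omega_{k,\tau}$. Multiply by $\mathbf 1_{\mathcal B}$, take expectations, and sum over $\tau$. The left sides telescope to at most $2A$. Using (3) and summing over $k$ gives
$$\mathbb E'\sum_k\langle G_k,p_k\rangle\le3AK+2A\,\mathbb E'\sum_k\|p_k\|^2.\tag{7}$$

To bound the last sum, apply Cauchy–Schwarz with weights $j_I^{-2}$. Each $I$ belongs to $\mathcal P(k)$ for $K2^{-j_I}$ values of $k$. Also, $j^42^{-j}\le81/4$ and $j^22^{-j}\le9/8$ for all integers $j\ge1$. So, on $\mathcal B$,
$$\sum_k\|p_k\|^2\le\frac{\pi^2}6\sum_IK2^{-j_I}j_I^2\Big(\frac{2\kappa^2j_I^2}{n^2}\|G_I\|^2+2\|\Theta^I\|^2\Big)\le\frac Kn\big(67\kappa^2\Phi+8\,\Xi\big).\tag{8}$$
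Since $A\le n$ and $134K\kappa\le1/8$, the right side of (7) is at most
$$3AK+\frac\kappa8\,\mathbb E'\Phi+16K\,\mathbb E\,\Xi .$$

*A lower bound from the drift.* Two rounds $k'\in I$ and $k\in I^+$ lie together in exactly $j_I$ dyadic intervals. Therefore
$$n\Phi=(L+1)\sum_k\|G_k\|^2+2\sum_Ij_I\langle G_I,G_{I^+}\rangle .$$
On $\mathcal B$, this identity and (6) give
$$\begin{aligned}\sum_k\langle G_k,p_k\rangle&=\frac\kappa n\sum_Ij_I\langle G_{I^+},G_I\rangle+\sum_I\langle G_{I^+},\Theta^I\rangle\\&\ge\frac\kappa2\big(\Phi-(L+1)KA^2\big)-\sqrt{2\Phi\,\Xi}\\&\ge\frac{3\kappa}8\Phi-\frac\kappa2(L+1)KA^2-\frac{4\,\Xi}\kappa .\end{aligned}$$

*Combining the bounds.* The variable $\Phi$ is bounded, and $1/\kappa$ is a constant multiple of $K$. Rearranging, and then using (1), (5) and $A\le cN$, we get
$$\mathbb E'\Phi\ \lesssim\ K^2\Big(\frac{LA^2}K+A+\mathbb E\,\Xi\Big)\ \lesssim\ cK^2N .$$

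For the second claim, write $u_{k,\tau}=\sum_{\tau'<\tau}w_{k,\tau'}+\sum_{\tau'<\tau}p_{k,\tau'}$. The first sum is a martingale, with second moment at most $N$ by (3). The second has squared norm at most $n\|p_k\|^2$. By (8), the average of $n\,\mathbb E'\|p_k\|^2$ over $k$ is $O(cN)$. So the average in the statement is at most $2N+O(cN)\le3N$. ∎

### 4.4 Recovering a Cell

For $i\in[N]$, define the statistic
$$R_i=\sum_t\Big(o_t-\sum_{l\ne i}y_l\,q_{t,l}\Big)\frac{g_{t,i}}{\lambda_t}.$$
This formula does not involve $y_i$. Let $\theta=e^{-150}/8$. Set $\hat h_i=\Delta$ if $R_i>\theta\Delta m/2$, and $\hat h_i=0$ otherwise.

**Lemma 4.3 (Reconstruction).** Suppose that $m\ge100/\theta^2$ and that the mechanism is $(A\Delta,1/20)$-accurate. Run $\mathcal A_h$ on any $h\in\{0,\Delta\}^N$. For a uniformly random $i\in[N]$, we have $\Pr[\hat h_i\ne h_i]\le1/10$.

*Proof.* Define
$$S=\sum_t\frac{f_t(q_t)\,g_t}{\lambda_t},\qquad C_i=\sum_t\frac{q_{t,i}\,g_{t,i}}{\lambda_t}.$$
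If all answers are accurate, then no clipping occurs, and $R_i=\Delta S_i+h_iC_i$. If, in addition, $|S_i|<\theta m/2$ and $C_i\ge\theta m$, then $\hat h_i=h_i$. We bound the probabilities of these two conditions for each fixed tape $r$.

Given the past, the term of $S$ at a time $t$ in round $k$ has mean $\frac1n\sum_\tau G^{f_t}_{k,\tau}$ and second moment at most $A^2N$. Decomposing into martingale differences as in Lemma 4.1 gives
$$\mathbb E\Big\|S-\frac Tn\sum_\tau G_{[K],\tau}\Big\|^2\le mA^2N+KT^2A^2\lesssim cm^2N .$$
Also, $\|\frac Tn\sum_\tau G_{[K],\tau}\|^2\le T^2\Phi$. So Lemma 4.2 gives $\mathbb E'\|S\|^2\lesssim cm^2N$. For small enough $c$, the probability that $\mathcal B$ holds and $|S_i|\ge\theta m/2$ is at most $1/100$.

Let $\varphi$ be the standard Gaussian density, and let $U_i=\frac1{Kn}\sum_{k,\tau}u_{k,\tau,i}^2$. The conditional means of the terms of $C_i$ add up to
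$$\frac Tn\sum_{k,\tau}\frac{\varphi(u_{k,\tau,i}/\lambda_{k,\tau})}{\lambda_{k,\tau}}\ \ge\ \frac m4\,e^{-U_i/2},$$
by $1\le\lambda_{k,\tau}^2\le2$ and Jensen's inequality. This is at least $2\theta m$ when $U_i\le300$. By Lemma 4.2, the probability that $\mathcal B$ holds and $U_i>300$ is at most $1/100$. The martingale part of $C_i$ has variance at most $m$, so it exceeds $\theta m$ in absolute value with probability at most $1/100$.

Adding the probabilities that accuracy fails and that $\mathcal B$ fails, the total is at most $1/20+4/100<1/10$. ∎

We can now prove the lower bound.

**Theorem 1.4 (Main Lower Bound, Formal).** There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $N$, all $m,s\ge1$, all $\varepsilon\in(0,1]$, and all $\delta\le\varepsilon/100$. If an $s$-bit mechanism for $m$ adaptive counting queries is $(\varepsilon,\delta)$-differentially private and $(\alpha,1/20)$-accurate, then
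$$\alpha\ge\frac{c_0}\varepsilon\min\left\{\sqrt m,\ \frac N{\sqrt s\log^5N}\right\}.$$
This holds even if accuracy is required only on datasets with at most $N/\varepsilon$ records.

*Proof.* Capping $m$ at $N^2$ and rounding it down to a power of two changes the bound by at most a factor $\sqrt2$. Since $\Delta\ge1/(2\varepsilon)$, it is enough to rule out $\alpha\le A\Delta$.

Let $h,h'\in\{0,\Delta\}^N$ differ only in cell $i$, with $h_i=0$. Write $P_{h,y}$ for the law of the execution of $\mathcal A_y$ on the histogram $h$. By group privacy, for every $y$ and every event $E$ determined by the analyst's view,
$$P_{h',y}(E)\le e\,P_{h,y}(E)+0.03.\tag{9}$$
The same inequality holds for any other analyst. If $m<100/\theta^2$, then $A<1/2$ for small $c$. One query for cell $i$ then distinguishes $h$ from $h'$ with error probability at most $1/20$, contradicting that inequality. So assume that $m\ge100/\theta^2$.

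Average Lemma 4.3 over a uniformly random histogram in $\{0,\Delta\}^N$. This gives a cell $i$ and a pair $h,h'$ as above such that
$$p=P_{h,h}(\hat h_i=\Delta)\quad\text{and}\quad p'=P_{h',h'}(\hat h_i=0)\quad\text{satisfy}\quad p+p'\le1/5 .$$
The event $E=\{\hat h_i=\Delta\}$ has the same definition for the two guesses, because they agree outside cell $i$.

The executions $P_{h',h'}$ and $P_{h',h}$ differ only in the conditional means of the signs $b_t$. These means lie in $[-1/2,1/2]$ and differ by at most $1/B$. By the chain rule and $\mathrm{KL}\le\chi^2$, the divergence between the executions is at most $4m/(3B^2)$. By Pinsker's inequality, their total variation distance is less than $0.01$. Together with (9), this gives
$$1-p'=P_{h',h'}(E)\le P_{h',h}(E)+0.01\le e\,p+0.04 .$$
Hence $1\le e/5+0.04$, which is a contradiction. ∎

## 5 Adaptive Private Query Release with Bounded Memory

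We give an algorithm for queries $q\in\mathbb Z^N$ with $\|q\|\le\Gamma$, where $1\le\Gamma\le N$. Counting queries are the case $\Gamma=\sqrt N$.

### 5.1 Robust Inner Product Sketches

We use the following streaming algorithm as a black box. In a turnstile stream, each update adds an integer to one coordinate of a vector $z$, which is initially zero.

**Lemma 5.1 ([GLL+26, Theorem 1.4]).** Let $\zeta\in(0,1)$. Consider turnstile streams of length $\mathrm{poly}(d)$ in dimension $d$, with polynomially bounded entries. There is an algorithm using $\zeta^{-2}\,\mathrm{polylog}(d)$ bits that, with probability $1-1/\mathrm{poly}(d)$, outputs $(1\pm\zeta)\|z\|^2$ at all times. This holds even if the updates depend on its earlier outputs.

**Corollary 5.2.** Let $M\in[N]$. There is a data structure using $M^2\,\mathrm{polylog}(Nm)$ bits that supports $N$ updates $z\gets z\pm q$ and $m+N$ calls $\mathrm{Est}(q)$, for adaptively chosen $q\in\mathbb Z^N$ with $\|q\|\le\Gamma$. With probability at least $1-N^{-2}$, every call made while $\|z\|\le M\Gamma$ satisfies $|\mathrm{Est}(q)-\langle z,q\rangle|\le\Gamma^2$.

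*Proof.* Apply Lemma 5.1 with $\zeta=1/(2M)$, padding the dimension to a large enough power of $Nm$. To evaluate $\mathrm{Est}(q)$, add $Mq$ and read the estimate, subtract $2Mq$ and read it again, and then restore $z$. Return the difference of the two estimates divided by $4M$.

We have $\|z+Mq\|^2-\|z-Mq\|^2=4M\langle z,q\rangle$. So the error is at most $\zeta(2\|z\|^2+2M^2\|q\|^2)/(4M)\le\Gamma^2$. ∎

### 5.2 A Chain of Iterative Database Constructions

For a sufficiently large absolute constant $C$, set
$$\ell=\lceil\log_2N\rceil+4,\qquad\nu=\frac{C\sqrt{\ell\log(2/\delta)}}\varepsilon,\qquad\Lambda=\log(20m\ell N).$$
The algorithm has a parameter $a\ge6\nu\sqrt\Lambda$ that trades error for memory. Its sketches use $M=\lceil4\nu\sqrt N/a\rceil$.

> **Algorithm 2: Chained IDC**
>
> **Read-only:** $Y_j=h+Z_j$ for $j\le\ell$, with independent $Z_j\sim\mathcal N(0,\nu^2I)$. Let $D_j=Y_{j+1}-Y_j$.
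>
> **Memory:** for each layer $j<\ell$, a sketch of a vector $z_j$, initially zero, and a count of its updates.
>
> On query $q_t$:
>
> 1. For $j=1,\dots,\ell-1$:
>    - Set $c_j=(a/\Gamma)\,\mathrm{Est}_j(q_t)$.
>    - While $|\langle D_j,q_t\rangle-c_j|>2a\Gamma$ and layer $j$ has made fewer than $N$ updates, update $z_j\gets z_j+\mathrm{sign}(\langle D_j,q_t\rangle-c_j)\,q_t$ and recompute $c_j$.
> 2. Release $o_t=\langle Y_1,q_t\rangle+\sum_jc_j$.

The differences $D_j$ telescope, so the answer is close to $\langle Y_\ell,q_t\rangle$. We show that, with high probability, $Y_\ell$ never influences the queries.

**Lemma 5.3 (Privacy and accuracy of Chained IDC).** Algorithm 2 is $(\varepsilon,\delta)$-differentially private and uses $M^2\,\mathrm{polylog}(Nm)$ bits of memory. For sufficiently large $N$, it is $(2\ell a\Gamma,1/N)$-accurate.

*Proof.* The algorithm depends on $h$ only through $(Y_1,\dots,Y_\ell)$, which is a Gaussian mechanism with sensitivity $\sqrt\ell$. This proves privacy. The memory bound follows from Corollary 5.2.

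*Updates in one layer.* Except with probability $\ell e^{-N/8}+\ell N^{-2}$, every $\|D_j\|$ is at most $2\nu\sqrt N$ and every sketch meets its guarantee. Consider an execution in which this happens, and let $w_j=(a/\Gamma)z_j$.

As long as $\|D_j-w_j\|\le\|D_j\|$, we have $\|z_j\|\le M\Gamma$, and so $|c_j-\langle w_j,q_t\rangle|\le a\Gamma$. An update with sign $\xi$ then has $\xi\langle D_j-w_j,q_t\rangle\ge a\Gamma$. It therefore decreases $\|D_j-w_j\|^2$ by at least $2a^2-a^2=a^2$. By induction, this holds throughout the execution.

Let $k_j$ be the total number of updates in layer $j$, and let $w_j$ now denote the final vector. Then $k_j\le\|D_j\|^2/a^2<N$, so the cap on updates is never reached. Moreover,
$$k_ja^2\le2\langle D_j,w_j\rangle-\|w_j\|^2\le\Big\langle D_j,\frac{w_j}{\|w_j\|}\Big\rangle^2,\tag{10}$$
where we read $w_j/\|w_j\|$ as zero if $w_j=0$.

*Encoding an execution.* Fix the coins of the analyst and of the sketches. Let $K_j=\sum_{i\ge j}k_i$, so that $K_\ell=0$.

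For $j\ge2$, we can replay the execution from $Z_1,\dots,Z_{j-1}$ and the list of updates in layers $j-1$ and above. Each entry of the list gives a time, a layer and a sign. Indeed, these noise vectors determine $Y_1$ and all the tests in layers below $j-1$, and the list supplies the outcomes of the remaining tests.

There are at most $(2m\ell)^k$ lists of length $k$. For a fixed list, the replay produces a vector $w_j$ that is independent of $D_j=Z_{j+1}-Z_j\sim\mathcal N(0,2\nu^2I)$. If the list cannot be followed, we take this vector to be zero. The right side of (10) then exceeds $4\nu^2\Lambda(k+1)$ with probability at most $2e^{-\Lambda(k+1)}$.

Take a union bound over all lists and layers. Except with probability $1/(5N)$, we get
$$k_j\le\frac{4\nu^2\Lambda}{a^2}(K_{j-1}+1)\le\frac{K_{j-1}+1}9\qquad\text{for all }2\le j<\ell .$$
Since these counts are integers, $k_j\le K_{j-1}/4$.

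*Geometric decay.* We claim that $K_j\le K_{j-1}/2$ for $2\le j\le\ell$. This is trivial for $j=\ell$. If it holds for $j+1$, then $K_j=k_j+K_{j+1}\le K_{j-1}/4+K_j/2$, so it holds for $j$. It follows that $K_1\le2k_1<2N$ and $K_{\ell-1}<2N\cdot2^{2-\ell}<1$.

So the last layer makes no updates. The queries therefore coincide with those of the replay from $Z_1,\dots,Z_{\ell-1}$ and the empty list. The replayed queries are independent of $Z_\ell$. Except with probability $2me^{-\Lambda}\le1/(10N)$, all of them satisfy $|\langle Z_\ell,q_t\rangle|\le a\Gamma$. In that case,
$$|o_t-\langle h,q_t\rangle|\le\sum_{j<\ell}|c_j-\langle D_j,q_t\rangle|+|\langle Z_\ell,q_t\rangle|\le2\ell a\Gamma .$$
The failure probabilities add up to at most $1/N$. ∎

### 5.3 The Main Algorithm

It remains to choose $a$ for a given memory budget.

**Theorem 1.3 (Main Upper Bound, Formal).** Let $N$ be sufficiently large, $m\ge1$, $1\le s\le N$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. There is an $(\varepsilon,\delta)$-differentially private $s$-bit mechanism for $m$ adaptive counting queries that is $(\alpha,1/N)$-accurate with
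$$\alpha=\frac{\sqrt{\log(2/\delta)}}\varepsilon\,\min\left\{\sqrt m,\ \frac N{\sqrt s}\right\}\mathrm{polylog}(Nm).$$

*Proof.* Independent Gaussian noise on each answer gives the first term of the minimum, with no memory.

For the second term, write the memory bound of Lemma 5.3 as $M^2\Pi$, where $\Pi=\mathrm{polylog}(Nm)$. If $s\ge\Pi$, run Algorithm 2 with
$$a=\max\left\{6\nu\sqrt\Lambda,\ \frac{4\nu\sqrt N}{\lfloor\sqrt{s/\Pi}\rfloor}\right\},$$
which ensures that $M^2\Pi\le s$. If $s<\Pi$, answer with $\langle Y_1,q_t\rangle$. This has error at most $\Gamma\|Z_1\|\le2\Gamma\nu\sqrt N$ with probability at least $1-1/N$.

In both cases the error is at most $\Gamma\nu\sqrt{N/s}\cdot\mathrm{polylog}(Nm)$. Taking $\Gamma=\sqrt N$ finishes the proof. ∎

**Remark 5.4.** The two theorems also determine the memory cost of the Euclidean problem of [NT26]. In that problem, the private input is a point of $\mathbb R^N$, neighbors are within distance $1$, and queries are real vectors of norm at most $\gamma$. For $1\le s\le N$ and $m\ge N^2/s$, the optimal error is $\tilde\Theta(\gamma\sqrt{N/s}/\varepsilon)$.

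For the lower bound, scale counting queries by $\gamma/\sqrt N$. For the upper bound, round $Nq/\gamma$ toward zero to get an integer vector $\tilde q$. Answer $\tilde q$ using $\Gamma=N$, multiply the answer by $\gamma/N$, and add $\langle Y_1,q-\gamma\tilde q/N\rangle$. The rounding contributes error at most $\gamma\|Z_1\|/\sqrt N=O(\gamma\nu)$.

## A Additional Proofs

*Proof of Lemma 3.1.* Write $F_v=F_v^f$ and $\tilde f(g)=f(\mathbf 1[u+\sqrt vg>0])$. Differentiating the Gaussian density gives
$$\nabla F_v(u)=\frac{\mathbb E[\tilde f(g)\,g]}{\sqrt v},\qquad\nabla^2F_v(u)=\frac{\mathbb E[\tilde f(g)(gg^{\mathsf T}-I)]}v .$$
For a unit vector $x$, the variable $\langle x,g\rangle$ has variance $1$. For a symmetric matrix $H$ with $\|H\|_F=1$, the variable $g^{\mathsf T}Hg$ has variance $2$. Since $v\ge1$, Cauchy–Schwarz gives $\|\nabla F_v\|\le A$ and $\|\nabla^2F_v\|_F\le\sqrt2A$ everywhere.

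By Taylor's theorem,
$$F_v(u+w+p)\ge F_v(u+w)+\langle\nabla F_v(u+w),p\rangle-A\|p\|^2 .$$
We have $\mathbb EF_v(u+w)=F_{v+\omega}(u)$ and $\mathbb E\nabla F_v(u+w)=\nabla F_{v+\omega}(u)$. Applying Lemma 2.2 to each coordinate of the gradient gives
$$\mathbb E\|\nabla F_v(u+w)-\nabla F_{v+\omega}(u)\|^2\le2A^2\omega .$$
So replacing $\nabla F_v(u+w)$ by its mean changes the expected inner product by at most
$$A\sqrt{2\omega\,\mathbb E\|p\|^2}\le A\omega+\tfrac A2\,\mathbb E\|p\|^2 .$$
Taking expectations in the Taylor bound proves the lemma. ∎

*Proof of Lemma 3.2.* Let $\psi(g)=\mathbb E[b\mid g]$. With respect to $\mathcal N(0,I)$, the density of $bg$ at a point $z$ is
$$\frac{1+\psi(z)}2+\frac{1-\psi(-z)}2=1+\frac{\psi(z)-\psi(-z)}2 .$$
This is within $\eta$ of $1$. So the $\chi^2$ divergence, and hence the relative entropy, is at most $\eta^2$. The claim follows from Lemma 2.1. ∎
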